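\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bd}{{\bf d}}
\newcommand{\be}{{\bf e}}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Cr}[Tm]{Corollary}
\newtheorem{re}[Tm]{Remark}
\newtheorem{Lm}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Balanced approximation property and a characterization of stable recovery by $\ell^q$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the following balanced approximation property of order $s$ of a measurement matrix $\bA$:
$$\|\bx\|_r^q\le D\|\bA\bx\|_p^q+Cs^{q/r-1}\big(\|\bx-\bx_s\|_q^q-\|\bx_s\|_q^q\big)\quad\text{for all }\bx,$$
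where $\bx_s$ keeps the $s$ largest entries of $\bx$. For $0<q<1$ and $r>q$, we prove that it is necessary and sufficient for $\ell^q$-minimization to recover compressible signals stably in $\ell^r$ from noisy data. No order is lost, no constant is assumed small, and the constants on either side determine those on the other independently of $s$, of the matrix and of its size. For $q<1$ this closes the gap between the sufficient condition and the necessary condition that Sun gave in terms of the sparse approximation property. For $q=1$ we show that necessity fails, but that stable recovery still implies the property at every exponent $q'<1$, with a constant $C$ that is optimal up to an absolute factor. Thus stable recovery is inherited by all smaller exponents. Finally, for every value of the sparse approximation constant, we determine the exact range of recoverable orders and the optimal error bound.
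\end{abstract}

\section{Introduction}

Let $\bA$ be a real $m\times n$ matrix. A standard way to estimate a compressible signal $\bx\in\RR^n$ from data $\bz$ with $\|\bA\bx-\bz\|_p\le\epsilon$ is to solve
\begin{equation}\label{min}
\min\|\by\|_q^q\quad\text{subject to}\quad\|\bA\by-\bz\|_p\le\epsilon .
\end{equation}
Throughout, $0<q\le1$, $q\le r\le\infty$, $1\le p\le\infty$, and $s$ is a positive integer with $2s\le n$.

For $S\subset\{1,\ldots,n\}$, the vector $\bx_S$ is obtained from $\bx$ by setting the entries outside $S$ to zero. We write $\bx_s=\bx_S$ when $S$ indexes $s$ entries of largest modulus, and we put $\sigma_{s,q}(\bx)=\|\bx-\bx_s\|_q$. We say that $\ell^q$-minimization is {\em stable of order $s$ with constants $(B_1,B_2)$} if a solution $\bx^*=\Delta(\bz,\epsilon)$ of each feasible problem \eqref{min} can be selected so that
\begin{equation}\label{stable}
\|\bx^*-\bx\|_r^q\le B_1\epsilon^q+B_2s^{q/r-1}\sigma_{s,q}(\bx)^q
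\quad\text{whenever }\|\bA\bx-\bz\|_p\le\epsilon .
\end{equation}

Sun \cite{sun} studied this estimate by means of the {\em sparse approximation property}
\begin{equation}\label{sap}
\|\bh_s\|_r^q\le D\|\bA\bh\|_p^q+\beta s^{q/r-1}\sigma_{s,q}(\bh)^q\quad\text{for all }\bh\in\RR^n .
\end{equation}
For $q=1$ and $\beta<1$ this is now usually called the $\ell^r$-robust null space property \cite{fr}. The main theorem of \cite{sun} states that \eqref{sap} with $\beta<1$ is sufficient for \eqref{stable}. For $r>q$ its constants are
\begin{equation}\label{old}
B_1=\frac{2^q(3+\beta)D}{1-\beta},\qquad B_2=\frac{2(1+\beta)^2}{1-\beta}.
\end{equation}
The converse in \cite{sun}, stated for $r=p$, derives \eqref{sap} with $\beta=B_2$ from \eqref{stable}. The two statements do not meet, since $B_2>2$ in \eqref{old}.

Later work approaches this gap from three sides.
\begin{itemize}
\item If the constants may depend on the matrix, stability is equivalent to the null space property \cite{acp,ljg}. Petersen and Jung \cite{pj} prove an equivalence of this kind for penalized $\ell^1$-minimization.
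\item For $q=r=1$, Foucart and Rauhut \cite[Theorems 4.14 and 4.20]{fr} characterize an error inequality that is required of {\em all pairs} of vectors, not just of a signal and its minimizer. See \cite{dg} for the noiseless case with $r=q\le1$.
\item For $q=1$ and $r=p=2$, Cahill and Mixon \cite[Theorem 3]{cm} characterize \eqref{stable} up to constants by the robust width property. This follows the noiseless result of \cite{kt}, and it is extended to other $p$ in \cite{zy}. Their sufficient condition has a smallness assumption, so the two implications combine at the same order only when $B_2\le1/8$. They remark that no proof of the necessity of \eqref{sap} with $\beta<1$ was known.
\end{itemize}

We look for a condition that is {\bf equivalent} to \eqref{stable} at the same order, for all values of $B_2$, with constants that do not depend on $\bA,m,n$ or $s$. Define the {\em margin} of a vector by
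\begin{equation}\label{margin}
\mu_{s,q}(\bh)=\sigma_{s,q}(\bh)^q-\|\bh_s\|_q^q=\min_{\#S\le s}\big(\|\bh_{S^c}\|_q^q-\|\bh_S\|_q^q\big).
\end{equation}
It may be negative. We say that $\bA$ has the {\em balanced approximation property} of order $s$ and exponent $q$, with positive constants $(D,C)$, if
\begin{equation}\label{bap}
\|\bh\|_r^q\le D\|\bA\bh\|_p^q+Cs^{q/r-1}\mu_{s,q}(\bh)\quad\text{for all }\bh\in\RR^n .
\end{equation}
Its sufficiency follows from the usual cone argument, as in \cite[Chapter 4]{fr}.

\begin{Tm}\label{suff.tm}
If $\bA$ satisfies \eqref{bap}, then for all $\bx,\by\in\RR^n$,
\begin{equation}\label{pair}
\|\by-\bx\|_r^q\le D\|\bA(\by-\bx)\|_p^q+Cs^{q/r-1}\big(\|\by\|_q^q-\|\bx\|_q^q+2\sigma_{s,q}(\bx)^q\big).
\end{equation}
In particular, every solution of \eqref{min} satisfies \eqref{stable} with $B_1=2^qD$ and $B_2=2C$.
\end{Tm}

Our main result is the converse.

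\begin{Tm}\label{main.tm}
Let $0<q<1$ and $q<r\le\infty$. Suppose that $\ell^q$-minimization is stable of order $s$ with positive constants $(B_1,B_2)$, and set
$$\nu=\frac{\min(r,1)}{\min(r,1)-q},\qquad J=\big\lceil(6\max(B_2,1))^{2\nu}\big\rceil .$$
Then $\bA$ has the balanced approximation property \eqref{bap} of order $s$ with $C=J^J$ and $D=2J^JB_1$.
\end{Tm}

The difficulty is that \eqref{stable} concerns only minimizers. A null vector with a small margin gives a distant competitor to a compressible signal, but this competitor need not be the minimizer. We therefore construct a signal for which the competitor beats {\em every} nearby feasible vector. The starting point is the known fact that, for $q<1$, basic solutions of a linear system are local minimizers \cite{gjy}. We need a quantitative form that is uniform in $s$ and $n$, and we obtain it by perturbing the signal at a scale where few of its entries lie.

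The next theorem gives a necessary condition that also covers $q=1$ and $r=q$. It lowers the exponent by an arbitrarily small amount, and its constant $C$ is linear in $B_2$.

\begin{Tm}\label{lower.tm}
Let $0<q'<q\le1$ and $q\le r\le\infty$. If $\ell^q$-minimization is stable of order $s$ with positive constants $(B_1,B_2)$, then $\bA$ has the balanced approximation property of order $s$ and exponent $q'$ with
$$C=\frac{2qB_2}{q-q'},\qquad D=(1+C)\big((2+C)B_1\big)^{q'/q}.$$
\end{Tm}

Theorem \ref{main.tm} does not extend to $q=1$, whatever function of $B_2$ replaces $J^J$. Moreover, for $q=1$ the constant $C$ in Theorem \ref{lower.tm} cannot in general be improved by a factor larger than $12$.

\begin{Tm}\label{one.tm}
Let $q=1\le r\le\infty$, $s\ge1$, $B_1>0$ and $B_2=3(s+1)$. For each $\delta\in(0,1/s)$ there is a $2s\times(2s+1)$ matrix for which every solution of \eqref{min} satisfies \eqref{stable}, while \eqref{bap} requires $C\ge1/\delta$. If $q'\in(0,1)$ is fixed and $\delta$ is small enough, the balanced approximation property of exponent $q'$ requires $C\ge B_2/(6(1-q'))$ for this matrix.
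\end{Tm}

The sufficiency and necessity theorems of \cite{sun} apply together when $0<q\le1\le r=p$. Theorems \ref{suff.tm}, \ref{main.tm} and \ref{one.tm} decide, throughout this range, whether \eqref{stable} and \eqref{bap} are uniformly equivalent: they are if and only if $q<1$.

Gribonval and Nielsen \cite{gn} proved that {\em exact} recovery of all $s$-sparse vectors persists when $q$ decreases. Whether stability persists is mentioned as unknown in \cite{bct}. Theorems \ref{suff.tm} and \ref{lower.tm} give a positive answer for stability in the sense of \eqref{stable}.

\begin{Cr}
If $\ell^q$-minimization is stable of order $s$ with constants $(B_1,B_2)$ and $0<q'<q$, then $\ell^{q'}$-minimization is stable of order $s$ with constants $(B_1',\,4qB_2/(q-q'))$, where $B_1'$ depends only on $B_1,B_2,q$ and $q'$.
\end{Cr}

The remaining sections relate these results to the older conditions. Section \ref{nsp.sec} splits \eqref{bap} into two familiar inequalities and shows that $\beta<1$ in \eqref{sap} is not necessary when $r>q$. Section \ref{sap.sec} determines what \eqref{sap} alone guarantees for each $\beta>0$, and replaces \eqref{old} by the optimal bound. Proofs are collected in the appendix.

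\section{Null space property and balanced approximation property}\label{nsp.sec}

Consider the robust null space inequality in $\ell^q$,
\begin{equation}\label{nsp}
\|\bh_s\|_q^q\le D's^{1-q/r}\|\bA\bh\|_p^q+\gamma\,\sigma_{s,q}(\bh)^q\quad\text{for all }\bh\in\RR^n .
\end{equation}
By H\"older's inequality, \eqref{sap} implies \eqref{nsp} with $(D',\gamma)=(D,\beta)$. Only $\gamma$, and not $\beta$, needs to be less than one.

\begin{Tm}\label{split.tm}
\begin{itemize}
\item[(i)] If $\bA$ satisfies \eqref{bap} with constants $(D,C)$, then it satisfies \eqref{sap} with the same $D$ and $\beta=C$, and \eqref{nsp} with $D'=D/(1+C)$ and $\gamma=C/(1+C)$.
\item[(ii)] If $\bA$ satisfies \eqref{sap} with some $\beta>0$ and \eqref{nsp} with some $\gamma\in(0,1)$, then it satisfies \eqref{bap} with constants $(2D+CD',C)$, where $C=(1+2\beta)/(1-\gamma)$.
\end{itemize}
\end{Tm}

Combining this with Theorems \ref{suff.tm} and \ref{main.tm} gives a second form of the characterization.

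\begin{Cr}
Let $0<q<1$ and $q<r\le\infty$. Then $\ell^q$-minimization is stable of order $s$ if and only if $\bA$ satisfies \eqref{sap} with $\beta<\infty$ and \eqref{nsp} with $\gamma<1$. In each direction, the resulting constants depend only on the given constants and on $q$ and $r$. In particular, \eqref{stable} implies \eqref{nsp} with $\gamma=1-(1+J^J)^{-1}$.
\end{Cr}

For $r>q$, the hypothesis of Theorem \ref{suff.tm} is strictly weaker than the hypothesis in \cite{sun}.

\begin{Tm}\label{notnec.tm}
Let $q<r$, $D>0$ and $0<\beta_0<C$. For all sufficiently large $s$, there is a matrix that satisfies \eqref{bap} with constants $(D,C)$ and has a null vector violating \eqref{sap} for every $\beta\le\beta_0$.
\end{Tm}

\begin{re}{\rm
Take $q=1$, $r=p=2$ and $\beta_0=1$. Then Theorems \ref{suff.tm} and \ref{notnec.tm} show that, for every $B_2>2$, the estimate \eqref{stable} does not imply the $\ell^2$-robust null space property of the same order. This answers the necessity question mentioned in \cite[Section 2]{cm} in the negative.}
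\end{re}

\begin{re}{\rm
For $q<1$, problem \eqref{min} is rarely solved exactly. By Theorem \ref{main.tm} and \eqref{pair}, when $r>q$ the stability of one selection of exact solutions implies that of all approximate ones. Indeed, a feasible $\by$ whose objective value is within $\zeta$ of the minimum satisfies
$\|\by-\bx\|_r^q\le D(2\epsilon)^q+Cs^{q/r-1}(2\sigma_{s,q}(\bx)^q+\zeta)$.}
\end{re}

\section{Sparse approximation property and optimal error bounds}\label{sap.sec}

In this section $q<r<\infty$ and $t=r/q$. We assume \eqref{sap} at order $s$ with an arbitrary $\beta>0$, and we measure compressibility at a second order $k=\kappa s$. For $q=1$ and $r=2$, it is known that a large constant can be offset by taking $\kappa$ to be a small multiple of $\beta^{-2}$ \cite{kt,cm}. The exact threshold is
$$\kappa^*(\beta)=\begin{cases}(1+\beta)/(2\beta),&0<\beta<1,\\ \beta^{-r/(r-q)},&\beta\ge1.\end{cases}$$
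Let $0<\kappa<\kappa^*(\beta)$. Put $\Theta=[0,1]$ if $\kappa<1$ and $\Theta=\{1\}$ if $\kappa\ge1$. For $X,Y\ge0$ and $\theta\in\Theta$, define
\begin{align}
w_\theta&=\frac{X+2\beta Y}{(\kappa+(1-\kappa)\theta^t)^{1/t}-\beta(\kappa-(1-\kappa)\theta)},\label{w}\\
\Phi_\kappa(X,Y)&=\max_{\theta\in\Theta}\big(\kappa w_\theta^t+(\theta w_\theta)^{t-1}(\kappa w_\theta+2Y)\big)^{1/t}.\label{Phi}
\end{align}
The denominator in \eqref{w} is at least $\kappa^{1/t}-\beta\kappa>0$ if $\kappa<1$, and equals $1+\beta-2\beta\kappa>0$ if $\kappa\ge1$.

\begin{Tm}\label{upper.tm}
Let $\bA$ satisfy \eqref{sap}, and let $k\le n$ be a positive integer with $\kappa=k/s<\kappa^*(\beta)$. If $\|\bA\bx-\bz\|_p\le\epsilon$, then every solution $\bx^*$ of \eqref{min} satisfies
$$\|\bx^*-\bx\|_r^q\le\Phi_\kappa(X,Y),\qquad X=D(2\epsilon)^q,\quad Y=s^{q/r-1}\sigma_{k,q}(\bx)^q .$$
\end{Tm}

Neither the function $\Phi_\kappa$ nor the threshold can be improved.

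\begin{Tm}\label{sharp.tm}
Fix $D,\beta>0$ and $\epsilon\ge0$, and put $X=D(2\epsilon)^q$.
\begin{itemize}
\item[(i)] Let $\kappa\in(0,\kappa^*(\beta))$ be rational, $Y\ge0$ and $0<L<\Phi_\kappa(X,Y)$. For all large $s$ such that $k=\kappa s$ is an integer, there are a matrix $\bA$ satisfying \eqref{sap} and vectors $\bx,\bz$ with $\|\bA\bx-\bz\|_p\le\epsilon$ and $s^{q/r-1}\sigma_{k,q}(\bx)^q\le Y$, such that every solution of \eqref{min} has $\|\bx^*-\bx\|_r^q>L$.
\item[(ii)] Let $\epsilon>0$, and let $s,k$ be positive integers with $k/s\ge\kappa^*(\beta)$. Then such $\bA,\bx,\bz$ exist for every $L>0$, with $\bx$ being $k$-sparse.
\end{itemize}
\end{Tm}

\begin{re}{\rm
For $k=s$ and $\beta<1$, Theorem \ref{upper.tm} reads
$$\|\bx^*-\bx\|_r^q\le\frac{(X+2\beta Y)^{1-q/r}\,(2X+2(1+\beta)Y)^{q/r}}{1-\beta}\le\frac{2X+2(1+\beta)Y}{1-\beta}.$$
Even the last expression improves both constants in \eqref{old}. These are also the constants of \cite[Theorem 4.22]{fr}, quoted as the best known in \cite{pj}. For $q=1$, $r=2$ and $\epsilon=0$, the optimal coefficient of $\sigma_{s,1}(\bx)/\sqrt s$ is $2\sqrt{\beta(1+\beta)}/(1-\beta)$. It tends to $0$ with $\beta$, whereas the coefficient in \eqref{old} tends to $2$.}
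\end{re}

\section{Conclusions and final remarks}

For $q<1$ and $r>q$, the single inequality \eqref{bap} characterizes the stability of $\ell^q$-minimization, at the same order and with constants independent of all dimensions. For $q=1$ it is sufficient but not uniformly necessary, while its versions at all smaller exponents are necessary. The sparse approximation property with $\beta<1$ asks for more than stability needs. On its own, it guarantees recovery exactly at the orders below $s(1+\beta)/(2\beta)$.

Three questions are left open. We do not know whether the constant $J^J$ can be replaced by a polynomial in $B_2$. We do not know whether Theorem \ref{main.tm} holds, uniformly in $s$, for $r=q<1$. Finally, Theorem \ref{one.tm} rules out the case $q=1$ at every fixed order, but its constant $B_2$ grows with $s$. It does not exclude a converse valid when $s$ is large in terms of $B_2$.

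\appendix

We use the abbreviations
$$N(\by)=\|\by\|_q^q,\qquad R(\by)=s^{1-q/r}\|\by\|_r^q .$$
Both functions are subadditive, because $q\le\min(r,1)$. If $\#S=s$ and $\omega$ is a real number with $1\le\omega\le r/q$, the power mean inequality gives
\begin{equation}\label{pm}
\Big(\frac1s\sum_{i\in S}|y_i|^{q\omega}\Big)^{1/\omega}\le\frac{R(\by)}{s}.
\end{equation}
In particular, $N(\by_S)\le R(\by)$.

\subsection{Proof of Theorem \ref{suff.tm}}

Let $\bh=\by-\bx$, and let $S$ index $s$ largest entries of $\bx$. Subadditivity gives
$N(\by)\ge N(\bx_S)-N(\bh_S)+N(\bh_{S^c})-N(\bx_{S^c})$. By \eqref{margin},
\begin{equation}\label{cone}
\mu_{s,q}(\by-\bx)\le N(\by)-N(\bx)+2\sigma_{s,q}(\bx)^q .
\end{equation}
Inserting this in \eqref{bap} proves \eqref{pair}. If $\by$ solves \eqref{min} and $\bx$ is feasible, then $N(\by)\le N(\bx)$ and $\|\bA\bh\|_p\le2\epsilon$, which gives \eqref{stable}.

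\subsection{Proof of Theorem \ref{main.tm}}

Put $E(\bh)=B_1s^{1-q/r}\|\bA\bh\|_p^q$. In the following lemma, the first inequality is the converse of \cite{sun}, and the second uses the splitting argument of Cohen, Dahmen and DeVore \cite{cdd}.

\begin{Lm}\label{basic.lm}
Let $0<q\le1$ and $r\ge q$. If $\ell^q$-minimization is stable of order $s$ with constants $(B_1,B_2)$, then for all $\bh\in\RR^n$,
\begin{align}
R(\bh)&\le E(\bh)+B_2\sigma_{s,q}(\bh)^q,\label{b1}\\
R(\bh)&\le 2E(\bh)+B_2\sigma_{2s,q}(\bh)^q,\label{b2}\\
0&\le\mu_{s,q}(\bh)+E(\bh).\label{b3}
\end{align}
\end{Lm}

\begin{IEEEproof}
Let $\epsilon=\|\bA\bh\|_p$. Since $\Delta(\bA\bh,\epsilon)={\bf 0}$, \eqref{stable} gives \eqref{b1}.

Next, let $\bh_s=\bh_S$ and $\by=\Delta(\bA\bh_S,\epsilon)$. Both $\bh_S$ and $-\bh_{S^c}$ are feasible for this problem. Applying \eqref{stable} to each of them gives
$$R(\by-\bh_S)\le E(\bh),\qquad R(\by+\bh_{S^c})\le E(\bh)+B_2\sigma_{2s,q}(\bh)^q .$$
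Adding these proves \eqref{b2}. By minimality $N(\by)\le N(\bh_{S^c})$, so
$N(\bh_S)\le N(\by_S)+R(\by-\bh_S)\le N(\bh_{S^c})+E(\bh)$. This is \eqref{b3}.
\end{IEEEproof}

Now let $q<1$ and $r>q$. Set
$$B=\max(B_2,1),\qquad\eta=\frac1{12B},\qquad\omega=\frac{\min(r,1)}q>1,\qquad K=4J^{J-1}.$$
Then $1/\omega+1/\nu=1$ and $J\ge(3B/\eta)^\nu$. Fix $\bh\in\RR^n$, let $S$ index $s$ largest entries of $\bh$, and write
$$u_i=|h_i|^q,\qquad a=N(\bh_S),\qquad b=N(\bh_{S^c}),\qquad E=E(\bh).$$
The core of the proof is the implication
\begin{equation}\label{core}
b>0\ \text{ and }\ KE\le b\quad\Longrightarrow\quad b\le BK(b-a).
\end{equation}
We assume its hypothesis in Steps 1--3.

{\em Step 1: choice of a scale.} Let $\tau_j=bJ^{-j}$ for $0\le j\le J-1$. The $J$ intervals $[\eta\tau_j/s,\ \eta J\tau_j/s)$ are disjoint. Hence one of them contains $u_i$ for at most $s/J$ indices $i\in S$. Let $\tau$ be the corresponding $\tau_j$. Then
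\begin{equation}\label{tau}
4b/K\le\tau\le b,\qquad E\le\tau/4 .
\end{equation}

{\em Step 2: a perturbation at this scale gains little on $S$.} We claim that, for every $\bg\in\RR^n$,
\begin{equation}\label{loss}
R(\bg)\le3B\tau\quad\Longrightarrow\quad N(\bh_S+\bg_S)\ge a-\frac{\tau}{4B}.
\end{equation}
Put $v_i=|g_i|^q$ and $l_i=u_i-|h_i+g_i|^q$. Clearly $l_i\le\min(u_i,v_i)$. If $u_i>0$, we also have
\begin{equation}\label{super}
l_i\le u_i^{1-\omega}v_i^\omega .
\end{equation}
For $v_i\ge u_i$ this follows from $l_i\le u_i$. For $v_i<u_i$, let $\xi=(v_i/u_i)^{1/q}<1$. Since $\omega\le1/q$,
$$l_i\le u_i\big(1-(1-\xi)^q\big)\le u_i\xi\le u_i(v_i/u_i)^\omega .$$

By \eqref{pm}, $\sum_{i\in S}v_i^\omega\le s(3B\tau/s)^\omega$. We split the sum $\sum_{i\in S}l_i$ into three parts.
\begin{itemize}
\item The indices with $u_i<\eta\tau/s$ contribute at most $\eta\tau$, because $l_i\le u_i$.
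\item There are at most $s/J$ indices with $\eta\tau/s\le u_i<\eta J\tau/s$. By $l_i\le v_i$ and H\"older's inequality, they contribute at most
$$(s/J)^{1/\nu}s^{1/\omega}\,\frac{3B\tau}s=3B\tau J^{-1/\nu}\le\eta\tau .$$
\item By \eqref{super}, the indices with $u_i\ge\eta J\tau/s$ contribute at most
$$(\eta J\tau/s)^{1-\omega}\,s\,(3B\tau/s)^\omega=\eta\tau\,(3B/\eta)^\omega J^{1-\omega}\le\eta\tau ,$$
where we used $\nu(\omega-1)=\omega$.
\end{itemize}
The total is at most $3\eta\tau=\tau/(4B)$, which proves \eqref{loss}.

{\em Step 3: a test signal.} We choose a vector $\bd$ supported in $S^c$, according to two cases.

Case 1: $u_i<\tau$ for all $i\notin S$. Since $b\ge\tau$, there is $T\subset S^c$ with $\tau\le N(\bh_T)<2\tau$. Let $\bd=\bh_T$.

Case 2: $u_j\ge\tau$ for some $j\notin S$. Let $\bd$ have the single nonzero entry $d_j=\tau^{1/q}\,{\rm sgn}(h_j)$.

In both cases put
$$\bx=\bh_S+\bd,\qquad\epsilon=\|\bA\bh\|_p,\qquad\by=\Delta(\bA\bx,\epsilon),\qquad\bg=\by-\bx .$$
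Feasibility of $\by$ gives $E(\bg)\le E$. Since $\sigma_{s,q}(\bx)^q\le N(\bd)\le2\tau$, the estimates \eqref{stable} and \eqref{tau} give $R(\bg)\le E+2B\tau\le3B\tau$. The vector $\bx-\bh=\bd-\bh_{S^c}$ is also feasible. The minimality of $\by$ and \eqref{loss} therefore yield
\begin{equation}\label{compare}
N(\bh_{S^c}-\bd)\ge N(\by)\ge a-\frac\tau{4B}+N(\by_{S^c}).
\end{equation}

In Case 1, the left side of \eqref{compare} is at most $b-\tau$. Hence $b-a\ge\tau-\tau/(4B)\ge\tau/(4B)$.

In Case 2, the left side is at most $b$, and we bound $N(\by_{S^c})$ from below. The vectors $\bg$ and $\by$ agree outside $S\cup\{j\}$, a set with $s+1\le2s$ elements. Applying \eqref{b2} to $\bg$ gives
$$|g_j|^q\le R(\bg)\le2E+B\,N(\by_{(S\cup\{j\})^c}).$$
Consequently
$$\tau=|y_j-g_j|^q\le|y_j|^q+|g_j|^q\le\tau/2+B\,N(\by_{S^c}),$$
so $N(\by_{S^c})\ge\tau/(2B)$. Now \eqref{compare} again gives $b-a\ge\tau/(4B)$.

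Since $\tau\ge4b/K$, this proves \eqref{core}.

{\em Step 4: conclusion.} If the hypothesis of \eqref{core} fails, then $b\le KE$. By \eqref{b3}, we always have $b-a+E\ge0$. Thus for every $\bh$,
$$b\le KE+BK(b-a+E).$$
Substituting this in \eqref{b1}, we get
$$R(\bh)\le(1+BK)E+B^2K(b-a+E).$$
As $J\ge36B^2$, both coefficients are at most $2B^2K\le J^J$. Hence $R(\bh)\le J^J(2E+b-a)$. Division by $s^{1-q/r}$ gives \eqref{bap} with the stated constants.

\subsection{Proof of Theorem \ref{lower.tm}}

Fix $\bh$, and let $u_1\ge\cdots\ge u_n$ be the numbers $|h_i|^q$ in decreasing order. Write
$$\alpha=q'/q,\qquad\lambda=u_s,\qquad E=E(\bh),\qquad\mu=\mu_{s,q}(\bh),\qquad\mu'=\mu_{s,q'}(\bh).$$
We compare the two exponents as in \cite{gn}, but keep the remainder. The claim is that
\begin{equation}\label{rem}
\sum_{i>2s}u_i\le\frac2{1-\alpha}\big(E+\lambda^{1-\alpha}\mu'\big).
\end{equation}
This is trivial if $\lambda=0$. Otherwise put $v_i=u_i/\lambda$ and
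$$G=\lambda\sum_{i\le s}(v_i-1)+\lambda\sum_{i>s}v_i(1-v_i),$$
a sum of nonnegative terms. The tangent lines at $v=1$ to the concave function $v^\alpha$ and to the convex function $v^{\alpha-1}$ give
$$v^\alpha\le v-(1-\alpha)(v-1)\quad(v\ge1),\qquad v^\alpha\ge v+(1-\alpha)v(1-v)\quad(0\le v\le1).$$
Therefore
\begin{equation}\label{mumu}
\lambda^{1-\alpha}\mu'=\lambda\Big(\sum_{i>s}v_i^\alpha-\sum_{i\le s}v_i^\alpha\Big)\ge\mu+(1-\alpha)G .
\end{equation}
If $v_{2s}\le1/2$, then $\sum_{i>2s}u_i\le2G$. If $v_{2s}>1/2$, then
$$\sum_{i>2s}u_i=\mu+\lambda\sum_{i\le s}(v_i-1)+\lambda\sum_{s<i\le2s}(1-v_i)\le\mu+2G .$$
Since $\mu+E\ge0$ by \eqref{b3}, in both cases
$$\sum_{i>2s}u_i\le\mu+E+2G\le\frac2{1-\alpha}\big(\mu+E+(1-\alpha)G\big).$$
Together with \eqref{mumu}, this proves \eqref{rem}.

Let $C=2B_2/(1-\alpha)$, $H=R(\bh)/s$ and $e=(2+C)E/s$. From \eqref{b2} and \eqref{rem},
\begin{equation}\label{H}
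H\le e+C\lambda^{1-\alpha}\mu'/s .
\end{equation}
By \eqref{pm} and concavity, $\lambda\le H$ and $\mu'/s\ge-s^{-1}\sum_{i\le s}u_i^\alpha\ge-H^\alpha$. We deduce that
\begin{equation}\label{Ha}
H^\alpha\le(1+C)e^\alpha+C\mu'/s .
\end{equation}
Indeed, if $H\le e$, this follows from $\mu'/s\ge-e^\alpha$. If $H>e$, then \eqref{H} forces $\mu'>0$, and multiplying \eqref{H} by $H^{\alpha-1}$ gives $H^\alpha\le e^\alpha+C\mu'/s$. Multiplying \eqref{Ha} by $s^{q'/r}$ completes the proof.

\subsection{Proof of Theorem \ref{one.tm}}

Let $\bh\in\RR^{2s+1}$ have $s$ entries equal to $1/s$ and $s+1$ entries equal to $(1+\delta)/(s+1)<1/s$. Let $\bP$ be a $2s\times(2s+1)$ matrix with null space $\RR\bh$, and put $\bA=M\bP$ with $M>0$. There is a constant $c$, independent of $M$, such that every $\bg$ can be written as $\lambda\bh+\be$ with $\|\be\|_1\le c\|\bP\bg\|_p$.

Let $\by$ solve \eqref{min} with $q=1$. Any $s+1$ entries of $\bh$ have sum at least $1+\delta>\|\bh\|_1/2$. If $\by$ had $s+1$ positive entries, subtracting a small positive multiple of $\bh$ would decrease its norm and preserve feasibility. So $\by$ has at most $s$ positive entries and, likewise, at most $s$ negative entries.

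For a feasible $\bx$, write $\by-\bx=\lambda\bh+\be$ with $\|\be\|_1\le2c\epsilon/M$. At least $s+1$ indices satisfy $\lambda y_i\le0$. One of them lies outside a set indexing $s$ largest entries of $\bx$, and for this index $|\lambda|h_i\le|x_i|+|e_i|$. Hence $|\lambda|\le(s+1)(\sigma_{s,1}(\bx)+\|\be\|_1)$. Since $\|\bh\|_r\le3s^{1/r-1}$,
$$\|\by-\bx\|_r\le3(s+1)s^{1/r-1}\sigma_{s,1}(\bx)+(3s+4)\,2c\epsilon/M .$$
This gives \eqref{stable} when $M$ is large.

Now suppose that the balanced approximation property of exponent $q'\in(0,1]$ holds. Applied to the null vector $\bh$, it gives $\|\bh_s\|_{q'}^{q'}\le C\mu_{s,q'}(\bh)$ by H\"older's inequality. This means that
$$1/C\le(1+\delta)^{q'}(1+1/s)^{1-q'}-1 .$$
For $q'=1$ the right side is $\delta$. For $q'<1$ its limit as $\delta\to0$ is strictly less than $(1-q')/s$. So for small $\delta$ we have $C\ge s/(1-q')\ge B_2/(6(1-q'))$.

\subsection{Proof of Theorem \ref{split.tm}}

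Write $a=N(\bh_s)$, $b=N(\bh-\bh_s)$ and $Z=s^{1-q/r}\|\bA\bh\|_p^q$.

(i) By \eqref{pm} and \eqref{bap}, $a\le R(\bh_s)\le R(\bh)\le DZ+C(b-a)$. Dropping $-Ca$ gives \eqref{sap}, and solving for $a$ gives \eqref{nsp}.

(ii) The entries of $\bh-\bh_s$ have modulus at most $(a/s)^{1/q}$. Hence $R(\bh-\bh_s)\le a^{1-q/r}b^{q/r}\le a+b$, and
$$R(\bh)\le2R(\bh_s)+b\le2DZ+(1+2\beta)b .$$
By \eqref{nsp}, $(1-\gamma)b\le b-a+D'Z$. Substituting this bound for $b$ proves the claim.

\subsection{Proof of Theorem \ref{notnec.tm}}

The following lemma turns a single vector into a matrix. It is used again for Theorem \ref{sharp.tm}.

\begin{Lm}\label{real.lm}
Let ${\bf 0}\ne\bh\in\RR^n$, $D>0$ and $\epsilon\ge0$. Choose an $(n-1)\times n$ matrix $\bP$ with null space $\RR\bh$ and a linear functional $f$ with $f(\bh)=2\epsilon$. Define $\bA_M\by=(f(\by),M\bP\by)$.
\begin{itemize}
\item[(a)] Let $F:\RR^n\to\RR$ be continuous, with $F(\lambda\by)=|\lambda|^qF(\by)$ for all $\lambda,\by$ and $F(\bh)<D(2\epsilon)^q$. If $M$ is large enough, then $F(\by)\le D\|\bA_M\by\|_p^q$ for all $\by$.
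\item[(b)] Suppose that $N(\bh_T)>N(\bh_{T^c})$. Put $\bx=\bh_T$ and $\bz_M=\bA_M(\bx-\bh/2)$. Then $\|\bA_M\bx-\bz_M\|_p=\epsilon$, and any solutions of \eqref{min} for $(\bA_M,\bz_M,\epsilon)$ converge to $\bx-\bh$ as $M\to\infty$.
\end{itemize}
\end{Lm}

\begin{IEEEproof}
(a) Otherwise there are $M_j\to\infty$ and unit vectors $\by_j$ with
$$F(\by_j)>D\max\big(|f(\by_j)|,M_j\|\bP\by_j\|_p\big)^q .$$
Since $F$ is bounded on the unit sphere, a subsequence converges to $\lambda\bh$ with $\lambda\ne0$. In the limit $F(\bh)\ge D(2\epsilon)^q$, a contradiction.

(b) Both $\bx$ and $\bx-\bh=-\bh_{T^c}$ have residual norm $\epsilon$. So the solutions $\by_M$ satisfy $N(\by_M)\le N(\bh_{T^c})$ and $\|\bP(\by_M-\bx)\|_p\le\epsilon/M$. They are bounded, and each limit point has the form $\bx-\lambda\bh$ with
$$|1-\lambda|^qN(\bh_T)+|\lambda|^qN(\bh_{T^c})\le N(\bh_{T^c}).$$
Since $|1-\lambda|^q+|\lambda|^q\ge1$ and $N(\bh_T)>N(\bh_{T^c})$, this forces $\lambda=1$.
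\end{IEEEproof}

To prove the theorem, fix $\beta_1\in(\beta_0,C)$ and take $s$ so large that $C/\beta_1-Cs^{q/r-1}>1$. Put $b=s^{1-q/r}/\beta_1$. Let $\bh$ have one entry equal to $1$ and $l$ entries equal to $(b/l)^{1/q}$. Since $r>q$, as $l\to\infty$ we have
$$\|\bh\|_r\to1,\qquad\|\bh_s\|_r\to1,\qquad\sigma_{s,q}(\bh)^q\to b,\qquad\mu_{s,q}(\bh)\to b-1 .$$
For large $l$ it follows that $\|\bh_s\|_r^q>\beta_0s^{q/r-1}\sigma_{s,q}(\bh)^q$. It also follows that $F(\bh)<0$, where $F(\by)=\|\by\|_r^q-Cs^{q/r-1}\mu_{s,q}(\by)$. Lemma \ref{real.lm}(a) with $\epsilon=0$ gives a matrix that satisfies \eqref{bap} and annihilates $\bh$.

\subsection{Proof of Theorem \ref{upper.tm}}

We may assume that $\bh=\bx^*-\bx\ne{\bf 0}$. Let $u_1\ge\cdots\ge u_n$ be the numbers $s^{q/r}|h_i|^q$ in decreasing order, and set
$$H=\Big(\frac1s\sum_{i\le s}u_i^t\Big)^{1/t}=\|\bh_s\|_r^q,\qquad V=\frac1s\sum_{i>s}u_i=s^{q/r-1}\sigma_{s,q}(\bh)^q .$$
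From \eqref{sap}, and from \eqref{cone} at order $k$,
\begin{equation}\label{two}
H\le X+\beta V,\qquad\frac1s\sum_{i>k}u_i\le\frac1s\sum_{i\le k}u_i+2Y .
\end{equation}
We claim that there are $w>0$ and $\theta\in\Theta$ with
\begin{equation}\label{three}
H^t=(\kappa+(1-\kappa)\theta^t)w^t,\qquad u_s\le\theta w,\qquad V\le\kappa w+2Y-(1-\kappa)\theta w .
\end{equation}

If $\kappa\ge1$, take $w=H$ and $\theta=1$. Monotonicity and H\"older's inequality give $u_s\le s^{-1}\sum_{i\le s}u_i=:\bar u\le w$ and $s^{-1}\sum_{i\le k}u_i\le\kappa\bar u$. By \eqref{two}, $\bar u+V\le2\kappa\bar u+2Y$. Hence $V\le(2\kappa-1)w+2Y$.

If $\kappa<1$, define $w\ge u_s$ by $\kappa w^t+(1-\kappa)u_s^t=H^t$, and let $\theta=u_s/w$. Since $u_i\ge u_s$ for $k<i\le s$, we have $s^{-1}\sum_{i\le k}u_i^t\le\kappa w^t$, and so $s^{-1}\sum_{i\le k}u_i\le\kappa w$. Now \eqref{two} gives $(1-\kappa)\theta w+V\le\kappa w+2Y$. This proves \eqref{three}.

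Substituting \eqref{three} in $H\le X+\beta V$ gives $w\le w_\theta$. Finally,
$$\|\bh\|_r^{qt}=\frac1s\sum_iu_i^t\le H^t+(\theta w)^{t-1}V\le\kappa w^t+(\theta w)^{t-1}(\kappa w+2Y).$$
The right side increases with $w$, so it is at most $\Phi_\kappa(X,Y)^t$.

\subsection{Proof of Theorem \ref{sharp.tm}}

Let $F(\by)=\|\by_s\|_r^q-\beta s^{q/r-1}\sigma_{s,q}(\by)^q$. By Lemma \ref{real.lm}, it suffices to find $\bh$ and $T$ with
\begin{equation}\label{need}
F(\bh)<X,\qquad N(\bh_T)>N(\bh_{T^c}),\qquad s^{q/r-1}\sigma_{k,q}(\bh_T)^q\le Y,\qquad\|\bh\|_r^q>L,
\end{equation}
where $Y=0$ in part (ii). We describe a nonnegative $\bh$ through the numbers $u_i=s^{q/r}h_i^q$, appending zeros if needed. In the notation of the preceding proof, $F(\bh)=H-\beta V$.

(i) By continuity, there are $\theta\in\Theta\setminus\{0\}$ and $w\in(0,w_\theta)$ with
$$\kappa w^t+(\theta w)^{t-1}(\kappa w+2Y)>L^t .$$
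Put $j=\lfloor Ys/(\theta w)\rfloor$ and $l=\lceil k/\theta\rceil+j-1$. Let the first $k$ numbers $u_i$ equal $w$, let the next $j+l$ equal $\theta w$, and let $T$ consist of the first $k+j$ indices. The second and third conditions in \eqref{need} hold because $l\theta<k+j\theta$ and $j\theta w\le Ys$.

As $s\to\infty$, we have $(j+l)\theta w/s\to\kappa w+2Y$. Hence $\|\bh\|_r^{qt}$ tends to $\kappa w^t+(\theta w)^{t-1}(\kappa w+2Y)$, which gives the fourth condition for large $s$. Moreover,
$$H\le(\kappa+(1-\kappa)\theta^t)^{1/t}w,\qquad\liminf_{s\to\infty}V\ge\kappa w+2Y-(1-\kappa)\theta w .$$
Since $w<w_\theta$, these give $\limsup F(\bh)<X$, and the first condition holds for large $s$.

(ii) Here $X>0$. Put $\kappa=k/s$, let $T=\{1,\ldots,k\}$, and set $u_i=w$ on $T$, where $\kappa^{1/t}w>L$.

If $k\ge s$, then $\beta(2\kappa-1)\ge1$. Let the next $k$ numbers $u_i$ equal $w-\zeta$, with $0<\zeta<w$. Then
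$$F(\bh)=w-\beta\big((2\kappa-1)w-\kappa\zeta\big)\le\beta\kappa\zeta,$$
which is less than $X$ for small $\zeta$.

If $k<s$, then $\beta>1$ and $\kappa^{1/t}\le\beta\kappa$. Let the next $l$ numbers $u_i$ equal $kw/(l+1)$. As $l\to\infty$,
$$F(\bh)\to w(\kappa^{1/t}-\beta\kappa)\le0<X .$$

In both cases the other three conditions in \eqref{need} hold by construction.

\end{document}
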